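# On Dimension-Free Convergence of Relaxed Greedy Randomized Methods for Localized Factorized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRK($\omega$)-GRK($\alpha$) and GRGS($\omega$)-GRK($\alpha$) methods of Liu and Liu solve $UV\beta=y$, with $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times n}$, by alternating greedy steps on the two factors. We show that their published mean-square estimate, stated for $\alpha\in[1,3/2)$, can fail. We replace it by an estimate that holds for every realization and all $\omega,\alpha\in(0,2)$. Our main result concerns full-rank factors with bounded condition numbers whose entries decay with distance, in an index set of polynomial growth of order $D$. For exponential decay, which includes banded factors, the error after $t$ iterations is at most
$$C\,E_s(\beta_*)+C\exp\big(-c\,(t/s)^{1/(D+1)}\big)\|\beta_*\|_2\qquad\text{for every }s\ge1,$$
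where $E_s(\beta_*)$ is the best $s$-term approximation error of the solution. The constants do not depend on $m$, $n$ or $k$, and no diagonal dominance is required. The methods also reproduce every algebraic rate of $E_s(\beta_*)$, and the exponent $1/(D+1)$ is best possible for integers $D\geq 1$.

*Key words and phrases.* factorized linear systems, greedy randomized Kaczmarz, greedy randomized Gauss–Seidel, off-diagonal decay, best $s$-term approximation.

## 1. Introduction

This paper concerns the factorized linear system
$$UV\beta=y,\qquad U\in\mathbb R^{m\times k},\quad V\in\mathbb R^{k\times n},\tag{1.1}$$
which is to be solved without forming the product $UV$. Ma, Needell and Ramdas [14] split it into
$$Ux=y\tag{1.2}$$
and
$$Vb=x,\tag{1.3}$$
and alternated randomized (extended) Kaczmarz steps on the two parts. These are the RK-RK and REK-RK methods. Liu and Liu [13] used instead relaxed versions of the greedy randomized Kaczmarz (GRK) and Gauss–Seidel (GRGS) steps of Bai and Wu [2, 3]. Interlacing has since been extended to regularized problems [9] and to tensor systems [4].

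### 1.1. Motivation and contribution

The main theorem of [13] describes convergence by a factor per iteration that is independent of the solution. So do the sharper results known for greedy methods on a single system. These include the bounds by a maximum-residual constant [10, 15], the deterministic bound for GRK [16], and the bound for its two-row inertial variant [17]. For well-conditioned banded factors, all of these convergence factors are $1-O(1/k)$. They therefore need order $k$ iterations to halve the error, even if the solution has only a few significant entries. For RK-RK this cost is real (Example 4.3). We prove that the greedy methods, without any modification, avoid it.

Our contributions are as follows.

1. For general factors, Theorem 3.1 corrects and strengthens [13, Theorem 3.2]. It holds for every realization, for all $\omega,\alpha\in(0,2)$, and under weaker rank assumptions. Its asymptotic convergence factor is never larger than the one asserted there.

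2. For well-conditioned full-rank factors with off-diagonal decay (Definition 3.3), Theorem 3.4 bounds the iteration count by the sizes of the entries of the solution, independently of $m$, $n$ and $k$. This is the main result. With exponential decay, an $s$-sparse solution is found to relative accuracy $\varepsilon$ in $O(s\log^{D+1}(1/\varepsilon))$ iterations. If the best $s$-term error is $O(s^{-\theta})$, then the error after $t$ iterations is $O(t^{-\theta})$, for every $\theta>0$.

3. Section 4 gives matching lower bounds for these two rates.

Guarantees of the second kind are known in other settings. Greedy Kaczmarz is a form of matching pursuit, which converges exponentially on sparse signals in quasi-incoherent dictionaries [11]. In general dictionaries it can converge as slowly as $t^{-1/2}$ on a two-term signal [8]. Local relaxation has size-independent cost for PageRank systems [1], which are diagonally dominant. Closest to our result are the adaptive schemes of Cohen, Dahmen and DeVore [5] and of Dahlke, Fornasier and Gröchenig [7]. They attain best $s$-term rates for matrices with off-diagonal decay by means of specially designed thresholding and coarsening steps. To our knowledge, such rates have not been proved for plain greedy relaxation without incoherence or dominance assumptions, even for a single system.

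Two ideas are borrowed. The observation that the greedy threshold gives bounds for every realization is due to Su, Han, Zeng and Xie [16]. Conjugation by slowly varying weights goes back to Combes and Thomas [6]; see also Jaffard [12]. The new step is Lemma 3.7, which shows that a greedy step increases none of a family of localized error norms.

### 1.2. Notations

For a matrix $A$, the symbols $A^{(i)}$, $A_{(j)}$, $A^\dagger$, $\mathcal R(A)$ and $\sigma_{\min}(A)$ denote its $i$th row, $j$th column, pseudoinverse, range and least nonzero singular value. The entries of a vector $z$ are $z^{(i)}$, the coordinate vectors are $\mathbf e_j$, and $\log_+x=\max\{\log x,0\}$. We write $E_s(z)$ for the Euclidean distance from $z$ to the vectors with at most $s$ nonzero entries.

We set $x_*=U^\dagger y$ and $\beta_*=(UV)^\dagger y$. Matrices to which a row method is applied are assumed to have no zero rows. For such a matrix $A$, put $a_i=(A^{(i)})^T/\|A^{(i)}\|_2$ and
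$$\nu(A)=\min_{\substack{e\in\mathcal R(A^T)\\ \|e\|_2=1}}\max_i|\langle a_i,e\rangle|,\qquad \mu(A)=\frac12\Big(\nu(A)^2+\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\Big).$$
These constants come from the single-system theory [10, 15]. Since a maximum dominates a weighted mean, $\sigma_{\min}^2(A)/\|A\|_F^2\le\mu(A)\le1$.

### 1.3. Paper outline

Section 2 recalls the methods and the earlier estimate. Section 3 proves the convergence theorems. Section 4 contains the counterexample and the lower bounds, and Section 5 concludes.

## 2. The GRK($\omega$)-GRK($\alpha$) and GRGS($\omega$)-GRK($\alpha$) methods for factorized linear system (1.1)

### 2.1. Relaxed GRK and GRGS methods

For a system $A\beta=c$ and a current point $\beta$, define the normalized residual $z$ and a norm $|\cdot|_A$ by
$$z^{(j)}=\frac{A^{(j)}\beta-c^{(j)}}{\|A^{(j)}\|_2},\qquad |z|_A^2=\frac12\|z\|_\infty^2+\frac12\sum_j\frac{\|A^{(j)}\|_2^2}{\|A\|_F^2}|z^{(j)}|^2 .$$
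A GRK($\alpha$) step draws an index $i$ satisfying
$$|z^{(i)}|\ge|z|_A,\tag{2.1}$$
with probability proportional to $\|A^{(i)}\|_2^2|z^{(i)}|^2$. It then replaces $\beta$ by $\beta-\alpha z^{(i)}a_i$. If $z=0$, any index may be taken and $\beta$ does not change. Our proofs use (2.1), but not the probabilities. Note that
$$\|z\|_\infty/\sqrt2\le|z|_A\le\|z\|_\infty .\tag{2.2}$$

If $c=A\hat\beta$, the error $e=\beta-\hat\beta$ is mapped to
$$e'=e-\alpha z^{(i)}a_i,\qquad z^{(j)}=\langle a_j,e\rangle .\tag{2.3}$$
We call (2.3), with $i$ satisfying (2.1), a *greedy $\alpha$-step for $A$*.

A GRGS($\omega$) step for (1.2) computes $z^{(j)}=U_{(j)}^T(Ux-y)/\|U_{(j)}\|_2$ and draws $j$ by the same rule with $A=U^T$. It then replaces $x$ by $x-\omega z^{(j)}\mathbf e_j/\|U_{(j)}\|_2$. Since $U^Ty=U^TUx_*$, the vector $U(x-x_*)$ undergoes a greedy $\omega$-step for $U^T$.

### 2.2. GRK($\omega$)-GRK($\alpha$) and GRGS($\omega$)-GRK($\alpha$) methods

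Both methods start from $x_0=0$ and $b_0=0$.

**Method 2.1** (GRK($\omega$)-GRK($\alpha$), for consistent systems). For $t=0,1,\dots$:

1. Obtain $x_{t+1}$ from $x_t$ by a GRK($\omega$) step for $Ux=y$.
2. Obtain $b_{t+1}$ from $b_t$ by a GRK($\alpha$) step for $Vb=x_{t+1}$.

**Method 2.2** (GRGS($\omega$)-GRK($\alpha$), for arbitrary $y$). Proceed as in Method 2.1, with a GRGS($\omega$) step in line 1.

Every statement about Method 2.1 below assumes that (1.1) is consistent.

For full-rank factors with $k<m,n$, and for $\omega\in(0,2)$ and $\alpha\in[1,3/2)$, Theorem 3.2 of [13] asserts that Method 2.1 satisfies
$$\begin{aligned}\mathbb E\|b_t-\beta_*\|_2^2\le{}&\Big(1-(3\alpha-2\alpha^2)\frac{\sigma_{\min}^2(V)}{\|V\|_F^2}\Big)^t\|\beta_*\|_2^2\\&+\frac{2\alpha-1}{3-2\alpha}\,\frac{\|V\|_F^2}{\gamma\sigma_{\min}^2(V)}\Big(1-\omega(2-\omega)\frac{\sigma_{\min}^2(U)}{\|U\|_F^2}\Big)^t\|x_*\|_2^2,\end{aligned}\tag{2.4}$$
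where $\gamma=\min_j\|V^{(j)}\|_2^2$. For Method 2.2, $\|x_*\|_2$ is replaced by $\|Ux_*\|_2/\sigma_{\min}(U)$.

The derivation of (2.4) bounds all earlier errors in $x$ by the estimate for the latest one. Example 4.1 shows that the resulting inequality can fail. We do not use it.

## 3. Convergence of the interlaced methods

### 3.1. General factors

**Theorem 3.1.** *Let $U$ have full column rank and let $x_*\in\mathcal R(V)$. The latter holds if $V$ has full row rank or if (1.1) is consistent. Let $\omega,\alpha\in(0,2)$, and put $\zeta_\varepsilon=1-(1-\varepsilon)\alpha(2-\alpha)\mu(V)$ and*
$$\begin{aligned}\xi&=1-\omega(2-\omega)\mu(U),& R&=\|x_*\|_2&&\text{for Method 2.1},\\ \xi&=1-\omega(2-\omega)\mu(U^T),& R&=\|Ux_*\|_2/\sigma_{\min}(U)&&\text{for Method 2.2}.\end{aligned}$$
*Then every realization satisfies, for all $\varepsilon\in(0,1]$ and $t\ge0$,*
$$\|b_t-\beta_*\|_2^2\le\zeta_\varepsilon^t\|\beta_*\|_2^2+\frac{10\,\alpha}{\varepsilon(2-\alpha)}\,\frac{R^2}{\gamma}\sum_{j=1}^t\zeta_\varepsilon^{t-j}\xi^j .\tag{3.1}$$
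*In particular, $\limsup_{t\to\infty}\|b_t-\beta_*\|_2^{2/t}\le\max\{\xi,\zeta_0\}$.*

For comparison with (2.4), note that $\alpha(2-\alpha)>3\alpha-2\alpha^2$ when $\alpha>1$. Also, $\mu(A)$ can exceed $\sigma_{\min}^2(A)/\|A\|_F^2$ by an arbitrary factor, because $\nu(A)$ is invariant under row scaling. The case $U=V=(1)$ shows that neither parameter interval can be enlarged.

The proof rests on a perturbation lemma.

**Lemma 3.2.** *Let $c=A\hat\beta+u$, $e=\beta-\hat\beta\in\mathcal R(A^T)$ and $\delta=\max_j|u^{(j)}|/\|A^{(j)}\|_2$. After a GRK($\alpha$) step for $A\beta=c$ with $\alpha\in(0,2)$, the new error satisfies*
$$\|e'\|_2^2\le\big(1-(1-\varepsilon)\alpha(2-\alpha)\mu(A)\big)\|e\|_2^2+\frac{10\,\alpha}{\varepsilon(2-\alpha)}\delta^2,\qquad 0<\varepsilon\le1 .$$
*If $u=0$, then $\|e'\|_2^2\le(1-\alpha(2-\alpha)\mu(A))\|e\|_2^2$.*

*Proof.* Write $\mu=\mu(A)$, $\sigma=|z^{(i)}|$ and $\hat\delta^2=\alpha\delta^2/(2-\alpha)$. Each $z^{(j)}$ differs from $\langle a_j,e\rangle$ by at most $\delta$. Hence
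$$\|e'\|_2^2\le\|e\|_2^2-\alpha(2-\alpha)\sigma^2+2\alpha\sigma\delta=\|e\|_2^2+\hat\delta^2-\alpha(2-\alpha)\Big(\sigma-\frac{\delta}{2-\alpha}\Big)^2 .$$
By (2.1), (2.2) and the triangle inequality, $\sigma\ge\sqrt\mu\|e\|_2-\delta$. So the last bracket is at least $P-Q$, where $P=\sqrt\mu\|e\|_2$ and $Q=(3-\alpha)\delta/(2-\alpha)$. Its square is at least $P^2-2PQ$; when $P<Q$ this holds because $P^2-2PQ\le0$. Therefore
$$\|e'\|_2^2\le(1-\alpha(2-\alpha)\mu)\|e\|_2^2+6\sqrt{\alpha(2-\alpha)\mu}\;\hat\delta\,\|e\|_2+\hat\delta^2 .$$
This gives the claim for $u=0$. In general, the middle term is at most $\varepsilon\alpha(2-\alpha)\mu\|e\|_2^2+9\hat\delta^2/\varepsilon$. $\square$

*Proof of Theorem 3.1.* The least-squares solutions of (1.1) are exactly the solutions of $V\beta=x_*$. Thus $\beta_*=V^\dagger x_*$ and $b_t-\beta_*\in\mathcal R(V^T)$.

Apply Lemma 3.2 with $u=0$ to $x_t-x_*$ or to $U(x_t-x_*)$. This gives $\|x_t-x_*\|_2^2\le\xi^tR^2$. Next apply it with $A=V$ and $u=x_{t+1}-x_*$, so that $\delta^2\le\xi^{t+1}R^2/\gamma$. Induction yields (3.1), and the last assertion follows by letting $\varepsilon\to0$. $\square$

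### 3.2. Localized factors

Let $\mathcal I$ be the disjoint union of the three index sets $\{1,\dots,m\}$, $\{1,\dots,k\}$ and $\{1,\dots,n\}$. Fix $D\ge0$ and a continuous, concave, strictly increasing function $\varphi$ on $[0,\infty)$ with
$$\varphi(0)=0,\qquad\sum_{r=0}^\infty(1+r)^D\exp(-\varphi(r)/8)<\infty .\tag{3.2}$$
The main cases are $\varphi(r)=r$, and $\varphi(r)=q\log(1+r)$ with $q>8(D+1)$.

**Definition 3.3.** Let $L\ge1$. The pair $(U,V)$ is *$(\varphi,D,L)$-localized* if there is a pseudometric $d$ on $\mathcal I$ such that the following hold.

- **(L1)** Every closed ball of radius $r$ has at most $L(1+r)^D$ elements.
- **(L2)** For $A\in\{U,V\}$, all entries satisfy $|A_{il}|\le L\exp(-\varphi(d(i,l)))\,\|A^{(i)}\|_2$.
- **(L3)** $U$ has full column rank, $V$ has full row rank, and both spectral condition numbers are at most $L$.

Banded factors satisfy (L1) and (L2) with $D=1$ and $\varphi(r)=r$. Local stencils on a $D$-dimensional grid satisfy them with the same $\varphi$. Dense factors with sufficiently fast algebraic decay are also covered.

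From now on, $c$ and $C$ denote positive constants that depend only on $\varphi$, $D$, $L$, $\omega$ and $\alpha$. Their values may change from line to line.

**Theorem 3.4.** *Let $(U,V)$ be $(\varphi,D,L)$-localized and let $\omega,\alpha\in(0,2)$. Let $h$ be either $\beta_*$ or $y/(\|U\|_2\|V\|_2)$. For $\tau>0$ put*
$$N(\tau)=\sum_{l:\,|h^{(l)}|>\tau}(1+u_l)\big(1+\varphi^{-1}(16u_l)\big)^D,\qquad u_l=\log\frac{|h^{(l)}|}{\tau}.$$
*Then every realization of Method 2.1 or Method 2.2 satisfies, for all $t\ge CN(\tau)$,*
$$\|b_t-\beta_*\|_\infty\le C\tau,\qquad\|b_t-\beta_*\|_2^2\le C\Big(\sum_{l:\,|h^{(l)}|\le\tau}|h^{(l)}|^2+\tau^2N(\tau)\Big).\tag{3.3}$$

**Corollary 3.5.** *Assume the hypotheses of Theorem 3.4.*

*(a) If $\varphi(r)=r$, then for all $s\ge1$ and $t\ge0$,*
$$\|b_t-\beta_*\|_2\le C\,E_s(h)+C\exp\big(-c\,(t/s)^{1/(D+1)}\big)\|h\|_2 .$$

*(b) Suppose that $E_s(h)\le B(s+1)^{-\theta}$ for all $s\ge0$, where $\theta>0$. Let $\varphi(r)=r$, or let $\varphi(r)=q\log(1+r)$ with $q>8(D+1)(2\theta+1)$. Then*
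$$\|b_t-\beta_*\|_2\le C_\theta B(t+1)^{-\theta}\qquad\text{for all }t\ge0,$$
*where $C_\theta$ depends on $\theta$ as well.*

The methods do not use $d$, $s$, $\theta$ or $\tau$, so one run satisfies all of these bounds simultaneously.

The proof requires three lemmas. Dividing $U$, $V$ and $y$ by $\|U\|_2$, $\|V\|_2$ and $\|U\|_2\|V\|_2$, respectively, changes neither $b_t$ nor $\beta_*$. We therefore assume $\|U\|_2=\|V\|_2=1$. The entries of $U$ and $V$ are then bounded by $L\exp(-\varphi(d))$. The columns of $U$ have norm at least $1/L$, so the normalized rows of each $A\in\{U,U^T,V\}$ satisfy
$$|a_i^{(l)}|\le L^2\exp(-\varphi(d(i,l))).\tag{3.4}$$

For $\eta\in(0,1]$ and $u,v\in\mathcal I$, define weights and *local norms* by
$$w(u,v)=\exp\big(-\varphi(\eta\,d(u,v))/8\big),\qquad\|z\|_{[v]}^2=\sum_lw(v,l)^4|z^{(l)}|^2 .$$
Here $z$ may be indexed by any of the three parts of $\mathcal I$. Since $\varphi$ is increasing and subadditive,
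$$w(v,i)\,w(i,l)\le w(v,l),\qquad\Big|\frac{w(v,l)^p}{w(v,i)^p}-1\Big|\le w(i,l)^{-4}-1\quad(0\le p\le4).\tag{3.5}$$
Grouping indices by the integer part of $\eta d$ or of $d$, and using (L1), we obtain for every $u\in\mathcal I$
$$\sum_vw(u,v)\le Z(\eta):=L\sum_{r=0}^\infty\Big(1+\frac{r+1}\eta\Big)^D\exp(-\varphi(r)/8)<\infty\tag{3.6}$$
and
$$\sum_v\exp(-\varphi(d(u,v)))\big(w(u,v)^{-4}-1\big)\le\chi(\eta),\tag{3.7}$$
where
$$\chi(\eta)=L\sum_{r=0}^\infty(2+r)^D\sup_{r\le x\le r+1}\exp(-\varphi(x))\big(\exp(\varphi(\eta x)/2)-1\big).$$
The function $\chi$ is nondecreasing. Each supremum is at most $\exp(-\varphi(r)/2)$ and tends to zero with $\eta$. By (3.2) and dominated convergence, $\chi(\eta)\to0$ as $\eta\to0$. Fix $\eta_0\in(0,1]$ with $L\chi(\eta_0)\le1/(6L^2)$.

**Lemma 3.6.** *For $\eta\le\eta_0$, $v\in\mathcal I$ and $M\in\{U,V,U^\dagger,(U^T)^\dagger,V^\dagger\}$,*
$$\|Mz\|_{[v]}\le4L^2\|z\|_{[v]}.\tag{3.8}$$
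*Moreover, put $K=4L^2\sqrt{2Z(\eta_0)}$. If $A\in\{U,U^T,V\}$ and $e\in\mathcal R(A^T)$, then the index $i$ of any greedy step from $e$ satisfies*
$$\|e\|_\infty\le K|z^{(i)}|.\tag{3.9}$$

*Proof.* For a matrix $M$, let $\widetilde M$ have the entries $w(v,i)^2M_{il}\,w(v,l)^{-2}$. This operation respects products and inverses, and (3.8) is equivalent to $\|\widetilde M\|_2\le4L^2$.

Let $M\in\{U,U^T,V,V^T\}$. By (3.5) and (3.7), all absolute row and column sums of $\widetilde M-M$ are at most $L\chi(\eta)$. Hence $\|\widetilde M-M\|_2\le1/(6L^2)$ and $\|\widetilde M\|_2\le2$.

For $G=U^TU$ or $G=VV^T$ it follows that $\|\widetilde G-G\|_2\le1/(2L^2)$. The eigenvalues of $G$ are at least $L^{-2}$, so $\|\widetilde G^{-1}\|_2\le2L^2$. Each of the three pseudoinverses is a product of one such $G^{-1}$ with one of $U^T$, $U$, $V^T$. This proves (3.8).

For (3.9), use $e=A^\dagger Ae$ and take $\eta=\eta_0$:
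$$|e^{(l)}|\le\|e\|_{[l]}\le4L^2\|Ae\|_{[l]}\le4L^2\sqrt{Z(\eta_0)}\,\|Ae\|_\infty .$$
The rows of $A$ have norm at most one, so $\|Ae\|_\infty\le\|z\|_\infty\le\sqrt2\,|z^{(i)}|$ by (2.1) and (2.2). $\square$

The constant $K$ does not depend on $\eta$. We may therefore fix, for the rest of the section, $\eta\le\eta_0$ so small that
$$4(K+1)L^2\chi(\eta)\le c_0:=\tfrac12\min\{\omega(2-\omega),\alpha(2-\alpha)\}.\tag{3.10}$$
Write $Z=Z(\eta)$ and $c_1=c_0/(K^2Z)\in(0,1)$.

**Lemma 3.7.** *Let $A\in\{U,U^T,V\}$ and $e\in\mathcal R(A^T)$. Let $e'$ result from a greedy $\omega$-step or $\alpha$-step for $A$ with index $i$. Then for every $v\in\mathcal I$,*
$$\|e'\|_{[v]}^2\le\|e\|_{[v]}^2-c_0\,w(v,i)^4|z^{(i)}|^2,\qquad\|e'-e\|_{[v]}\le3\,w(v,i)^2|z^{(i)}|.\tag{3.11}$$
*At the selected index,*
$$\|e'\|_{[i]}^2\le\|e\|_{[i]}^2-c_1\max_v\|e\|_{[v]}^2 .\tag{3.12}$$

*Proof.* We treat an $\alpha$-step; the other case is identical. Put $\sigma=|z^{(i)}|$ and
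$$\Delta_l=|e'^{(l)}|^2-|e^{(l)}|^2=-2\alpha z^{(i)}a_i^{(l)}e^{(l)}+\alpha^2\sigma^2|a_i^{(l)}|^2 .$$
Then $\sum_l\Delta_l=-\alpha(2-\alpha)\sigma^2\le-2c_0\sigma^2$. By (3.9), $|\Delta_l|\le4(K+1)\sigma^2|a_i^{(l)}|$. Using (3.4), (3.5), (3.7) and (3.10), we get
$$\begin{aligned}\frac{\|e'\|_{[v]}^2-\|e\|_{[v]}^2}{w(v,i)^4}&=\sum_l\Delta_l+\sum_l\Big(\frac{w(v,l)^4}{w(v,i)^4}-1\Big)\Delta_l\\&\le-2c_0\sigma^2+4(K+1)L^2\chi(\eta)\sigma^2\le-c_0\sigma^2 .\end{aligned}$$
In the same way, $\|a_i\|_{[v]}^2\le(1+L^2\chi(\eta))\,w(v,i)^4\le2w(v,i)^4$. This gives the second part of (3.11).

Finally, $\max_v\|e\|_{[v]}^2\le Z\|e\|_\infty^2\le ZK^2\sigma^2$. Taking $v=i$ in (3.11) yields (3.12). $\square$

The next lemma counts steps. It allows the error to be displaced between steps, as happens when the right-hand side of (1.3) moves.

**Lemma 3.8.** *Let $A\in\{U,U^T,V\}$ and $e_0,f_0,f_1,\dots\in\mathcal R(A^T)$. Let $e_{t+1}$ result from $e_t+f_t$ by a step as in Lemma 3.7. Suppose that the quantities*
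$$F_t(v)=\sum_{j\ge t}\|f_j\|_{[v]},\qquad H_t(v)=\|e_t\|_{[v]}+F_t(v)$$
*are finite. Then $H_t(v)$ is nonincreasing in $t$ for every $v$. If $\lambda>0$ and $\max_vF_{t_0}(v)\le\lambda/4$, then*
$$\max_vH_t(v)\le\lambda\qquad\text{for all }\ t\ge t_0+C\sum_v\log_+\frac{CH_0(v)}{\lambda}.$$

*Proof.* By (3.11),
$$H_{t+1}(v)\le\|e_t+f_t\|_{[v]}+F_{t+1}(v)\le H_t(v).$$

Let $t\ge t_0$ and suppose that $\bar H:=\max_vH_t(v)>\lambda$. At an index $v$ attaining the maximum,
$$\|e_t+f_t\|_{[v]}\ge\bar H-2F_t(v)\ge\bar H/2 .$$
Let $i$ be the selected index and put $\delta=\sqrt{c_1}/2$. By (3.12),
$$\|e_{t+1}\|_{[i]}^2\le\|e_t+f_t\|_{[i]}^2-\delta^2\bar H^2.$$
Adding $F_{t+1}(i)$ to both norms cannot decrease the difference of their squares. Hence
$$H_{t+1}(i)^2\le H_t(i)^2-\delta^2\bar H^2 .$$
This implies both $H_t(i)\ge\delta\lambda$ and $H_{t+1}(i)\le\exp(-\delta^2/2)H_t(i)$.

Now consider the nonnegative potential
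$$\Pi_t=\sum_v\log_+\frac{3H_t(v)}{\delta\lambda}.$$
None of its terms ever increases. In the step just described, the $i$th term starts above $1$ and falls by at least $\delta^2/2$. There are therefore at most $2\Pi_0/\delta^2$ such steps. Once $\max_vH_t(v)\le\lambda$ holds, it continues to hold. $\square$

*Proof of Theorem 3.4.* Define the envelope
$$\bar h(v)=\max_lw(v,l)|h^{(l)}|,\qquad\text{and put}\qquad P=\sum_v\log_+\frac{\bar h(v)}{\tau}.$$
By (3.5) and (3.6),
$$w(v,i)\,\bar h(i)\le\bar h(v),\qquad\|h\|_{[v]}\le\sqrt Z\,\bar h(v).\tag{3.13}$$

*Step 1: subsystem (1.2).* Put $g_t=x_t-x_*$ for Method 2.1 and $g_t=U(x_t-x_*)$ for Method 2.2. This sequence is generated by greedy $\omega$-steps for $U$ or $U^T$. Let $i_t$ be the selected indices and $\sigma_t$ the corresponding values of $|z^{(i_t)}|$.

Since $x_*=V\beta_*=U^\dagger y$, the bounds (3.8), (3.11) and (3.13) give
$$\|g_t\|_{[v]}\le\|g_0\|_{[v]}\le C\bar h(v).\tag{3.14}$$
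Apply Lemma 3.8 with $f_j=0$ and $\lambda=C_1\tau$. Choose the constant $C_1$ so large that the arguments of the logarithms there are at most $\bar h(v)/\tau$. We obtain
$$\max_v\|g_t\|_{[v]}\le C_1\tau\qquad\text{for }t\ge t_0:=\lceil CP\rceil .\tag{3.15}$$

Whenever $i_j=i$, Lemma 3.7 gives
$$\sigma_j\le c_0^{-1/2}\|g_j\|_{[i]},\qquad\|g_{j+1}\|_{[i]}\le\sqrt{1-c_1}\,\|g_j\|_{[i]}.$$
At all other times $\|g_j\|_{[i]}$ does not increase. Summing a geometric series,
$$\sum_{j\ge t:\ i_j=i}\sigma_j\le C\|g_t\|_{[i]}.\tag{3.16}$$

*Step 2: subsystem (1.3).* Put
$$e_t=b_t-V^\dagger x_t,\qquad f_t=-V^\dagger(x_{t+1}-x_t).$$
These vectors lie in $\mathcal R(V^T)$, and $e_0=0$. Since $VV^\dagger=I$, we have $V(e_t+f_t)=Vb_t-x_{t+1}$. Thus $e_{t+1}$ results from $e_t+f_t$ by a greedy $\alpha$-step for $V$.

The difference $x_{t+1}-x_t$ equals $g_{t+1}-g_t$ or $U^\dagger(g_{t+1}-g_t)$. By (3.8) and (3.11), it follows that $\|f_t\|_{[v]}\le C\,w(v,i_t)^2\sigma_t$. With $F_t$ and $H_t$ as in Lemma 3.8, (3.16) gives
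$$F_t(v)\le C\sum_iw(v,i)^2\|g_t\|_{[i]}.$$
Combining this with (3.6) and (3.13)–(3.15), we find
$$H_0(v)=F_0(v)\le C\bar h(v),\qquad\max_vF_{t_0}(v)\le C\tau .$$
Lemma 3.8, with $\lambda=C_2\tau$ and a sufficiently large constant $C_2$, now shows that
$$H_t(v)\le C\min\{\bar h(v),\tau\}\qquad\text{for }t\ge t_0+CP .$$
We have $b_t-\beta_*=e_t+V^\dagger(x_t-x_*)$. For these $t$, the bounds (3.8), (3.14) and (3.15) therefore yield
$$|b_t^{(v)}-\beta_*^{(v)}|\le H_t(v)+C\|g_t\|_{[v]}\le C\min\{\bar h(v),\tau\}\tag{3.17}$$
for every column index $v$ of $V$.

*Step 3: summation.* For each $l$ with $|h^{(l)}|>\tau$, let
$$\mathcal B_l=\{v:\ w(v,l)\ge\exp(-2u_l)\}.$$
This is a ball of radius $\varphi^{-1}(16u_l)/\eta$, so it has at most $C(1+\varphi^{-1}(16u_l))^D$ elements.

The quantity $\log_+(w(v,l)|h^{(l)}|/\tau)$ is at most $u_l$ and vanishes outside $\mathcal B_l$. Hence $P\le CN(\tau)$. Since $N(\tau)$ is either $0$ or at least $1$, we also have $t_0+CP\le CN(\tau)$. The first bound in (3.3) now follows from (3.17).

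For the second bound, use
$$\sum_v\min\{\bar h(v),\tau\}^2\le\sum_l\sum_v\min\{w(v,l)|h^{(l)}|,\tau\}^2 .$$
If $|h^{(l)}|\le\tau$, the inner sum is at most $Z|h^{(l)}|^2$. If $|h^{(l)}|>\tau$, then $w(v,l)^2|h^{(l)}|^2\le\tau^2w(v,l)$ outside $\mathcal B_l$, so the inner sum is at most $\tau^2(\#\mathcal B_l+Z)$. Summing over $l$ completes the proof. $\square$

*Proof of Corollary 3.5.* The case $h=0$ is trivial. Otherwise, the choice $\tau=\|h\|_\infty$ gives $N(\tau)=0$, and so
$$\|b_t-\beta_*\|_2\le C\|h\|_2\qquad\text{for all }t\ge0 .\tag{3.18}$$
For any $s$ and $\tau$, the sum in (3.3) is at most $E_s(h)^2+s\tau^2$.

(a) Normalize $\|h\|_2=1$, and let $S$ index the $s$ largest entries of $h$ in modulus (all entries, if there are fewer than $s$). For $\Lambda\ge1$ take
$$\tau=\frac{E_s(h)+\exp(-\Lambda)}{\sqrt{s\Lambda^{D+1}}}.$$
Each term of $N(\tau)$ is at most $C(1+u_l)^{D+1}$, which is at most $C|h^{(l)}|^2/\tau^2$. The indices outside $S$ thus contribute at most $CE_s(h)^2/\tau^2\le Cs\Lambda^{D+1}$.

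For $l\in S$ we have $u_l\le\log_+(\sqrt s\,|h^{(l)}|)+C\Lambda$, and hence
$$(1+u_l)^{D+1}\le C\big(s|h^{(l)}|^2+\Lambda^{D+1}\big).$$
Altogether $N(\tau)\le Cs\Lambda^{D+1}$. By Theorem 3.4, there is a constant $C_3$ such that
$$\|b_t-\beta_*\|_2\le C\big(E_s(h)+\exp(-\Lambda)\big)\qquad\text{for }t\ge C_3s\Lambda^{D+1}.$$
Take $\Lambda=(t/(C_3s))^{1/(D+1)}$ if $t\ge C_3s$, and use (3.18) otherwise.

(b) Exponential decay implies algebraic decay of every order, with a larger $L$. So we may assume $\varphi(r)=q\log(1+r)$, in which case $1+\varphi^{-1}(16u)=\exp(16u/q)$.

The $j$th largest modulus of an entry of $h$ is at most
$$(2/j)^{1/2}E_{\lfloor j/2\rfloor}(h)\le B(2/j)^{\theta+1/2}.$$
For $\tau=B(2/s)^{\theta+1/2}$ it follows that
$$N(\tau)\le\sum_{j=1}^s\Big(1+\big(\theta+\tfrac12\big)\log\frac sj\Big)\Big(\frac sj\Big)^{8D(2\theta+1)/q}\le C_\theta s,$$
because the exponent is less than one. Hence $\|b_t-\beta_*\|_2\le C_\theta Bs^{-\theta}$ whenever $t\ge C_\theta s$. Take the largest such $s\geq1$, and use (3.18) if there is none. $\square$

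## 4. Examples

The examples in this section are worked out analytically.

**Example 4.1** (failure of (2.4)). Run Method 2.1 with $\omega=\alpha=1$. For a large integer $J$, put $\varrho=\sqrt{1-J^{-2}}$ and
$$U=\begin{pmatrix}2&3&6\\6&2&-3\\3&-6&2\\3&-6&2\end{pmatrix},\qquad V=\begin{pmatrix}1&0&0&0\\ \varrho&1/J&0&0\\0&0&49J&0\end{pmatrix},\qquad\beta_*=\mathbf e_3,\qquad y=UV\beta_* .$$
By (2.2), a selected normalized residual is at least $1/\sqrt2$ times the largest one. This forces
$$x_1=J(12,18,36)^T,\qquad x_2=J(-6,12,45)^T,\qquad x_3=x_*,$$
$$b_1=(18J\varrho,18,0,0)^T,\qquad b_2=(-6J,18,0,0)^T .$$

From then on, each step either leaves the first two coordinates of $b_t$ unchanged or projects them onto one of two lines. The cosine of the angle between these lines is $\varrho$. The first projection has length $18$ or $6+18\varrho\ge18$. Each later projection multiplies the length by $1$ or $\varrho$. Thus every realization has $\|b_J-\beta_*\|_2\ge18\varrho^J$, and this lower bound tends to $18$ as $J\to\infty$.

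The right-hand side of (2.4) at $t=J$ is at most $1+O(J^6(3/4)^J)$. So (2.4) fails for large $J$.

**Example 4.2** (the factor $\xi$ for Method 2.1 is sharp). Fix $\omega,\alpha\in(0,2)$ and $\vartheta\in(|\omega-1|,1)$. Choose $\epsilon>0$ with $1+\vartheta^2/(1+\epsilon^2)>2\vartheta^2$. For small $\psi>0$, let $\rho$ be the root near $1$ of
$$\rho^2-\omega\rho\cos2\psi+\omega-1=0 .$$
Put $f=(1-\rho)\cot\psi/(1+\rho)$ and $r=\sin\psi+f\cos\psi$. As $\psi\to0$ we have $f\sim\omega\psi/(2-\omega)$. The equation for $\rho$ gives
$$\omega r\sin\psi=1-\rho,\qquad\omega r\cos\psi=(1+\rho)f .\tag{4.1}$$

Let $U$ have the four rows $\epsilon(\sin\psi,\pm\cos\psi,0)$ and $(\vartheta r,0,\pm\sqrt{1-\vartheta^2r^2})$. Take $V=I_3$, $x_*=-(1,f,0)^T$ and $y=Ux_*$. The initial normalized residuals are $r$, $(1-\omega+o(1))r$, $\vartheta r$ and $\vartheta r$. By the choice of $\epsilon$, only the first satisfies (2.1). By (4.1) and symmetry,
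$$x_t-x_*=\rho^t(1,(-1)^tf,0)^T\qquad\text{for all }t.$$

The matrix $U^TU$ is diagonal, and $\sigma_{\min}^2(U)/\|U\|_F^2\ge\vartheta^2r^2/(1+\epsilon^2)$ for small $\psi$. Hence
$$1-\rho^2\le\omega(2-\omega)r^2\le\frac{1+\epsilon^2}{\vartheta^2}\,(1-\xi),$$
and the constant on the right can be made arbitrarily close to $1$. Finally, (2.1) gives $\|x_{t+1}-b_t\|_2\le\sqrt3\,\|b_{t+1}-b_t\|_2/\alpha$. It follows that $\limsup_t\|b_t-\beta_*\|_2^{2/t}\ge\rho^2$.

**Example 4.3** (sparse factors). Suppose that $V$ satisfies (L3) and has at most $p$ nonzero entries in each row and column. Any method that adds one multiple of a row of $V$ per iteration, starting from zero, produces a vector $b_t$ with at most $pt$ nonzero entries. Therefore
$$\|b_t-\beta_*\|_2\ge E_{pt}(\beta_*).$$
When $E_s(\beta_*)$ is of exact order $s^{-\theta}$, no choice of rows or step lengths improves on the rate in Corollary 3.5(b).

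RK-RK and REK-RK select each row of $V$ with probability at most $L^2/k$. If $\beta_*$ is $s$-sparse, at most $ps$ rows meet its support. For these two methods,
$$\mathbb E\|b_t-\beta_*\|_2^2\ge\Big(1-\frac{psL^2t}{k}\Big)\|\beta_*\|_2^2 .$$
For fixed $s$, they need at least order $k$ iterations to halve the error. On localized factors, the greedy methods need a number of iterations that is bounded independently of $k$.

**Example 4.4** (the exponent in Corollary 3.5(a) is sharp). Let $D\ge1$ be an integer and $\varrho=1/(2D)$. Make $\{0,\dots,J\}^D$ into a tree rooted at $0$, in which the parent of $v\ne0$ is obtained by lowering its first nonzero coordinate by one. Each vertex has at most $D$ children. Index all rows and columns by the vertices, and put
$$U=I,\qquad(V^{(v)})^T=\mathbf e_v-\varrho\sum_{u\text{ child of }v}\mathbf e_u,\qquad y=\beta_*=\mathbf e_0 .$$
The singular values of $V$ lie in $[1/2,3/2]$. With the $\ell_1$ distance, the pair is localized with $\varphi(r)=r$ and with $L$ depending only on $D$.

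Take $\omega=1$, so that $x_1=x_*$, and any $\alpha\in(0,1]$. Write $\beta_*-b_t=V^T\lambda_t$. Then $\lambda_0^{(v)}=\varrho^{\|v\|_1}$. The matrix $G=VV^T$ has diagonal entries in $[1,2]$, entries $-\varrho$ between neighbours in the tree, and zeros elsewhere. A step on row $v$ replaces $\lambda^{(v)}$ by
$$(1-\alpha)\lambda^{(v)}+\frac{\alpha\varrho}{G_{vv}}\sum_{u\sim v}\lambda^{(u)}.$$
Such a step preserves the inequalities $\lambda\ge0$ and $G\lambda\ge0$, which hold initially. They imply $\lambda^{(u)}\ge\varrho\lambda^{(v)}/2$ for neighbours $u\sim v$. So a step on row $v$ multiplies $\lambda^{(v)}$ by at least $\varrho^2/4$.

If $\|b_t-\beta_*\|_2\le\varepsilon$, then $\|\lambda_t\|_\infty\le2\varepsilon$. Every $v$ with $\varrho^{\|v\|_1}\ge\sqrt\varepsilon$ must then have been selected at least
$$\frac{\log(1/(2\sqrt\varepsilon))}{\log(4/\varrho^2)}$$
times. For small $\varepsilon$ and $J\ge\log(1/\varepsilon)$, there are at least $c\log^D(1/\varepsilon)$ such vertices. Consequently
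$$t\ge c\log^{D+1}(1/\varepsilon)$$
for every order of the rows. This matches Corollary 3.5(a) with $s=1$.

The same argument on a sufficiently deep binary tree, with $\varrho=1/4$, gives $t\ge c\,\varepsilon^{-1/4}$. So the growth condition (L1) cannot be dropped, even for sparse well-conditioned factors.

## 5. Conclusion

For full-rank factors with $k\le m,n$, the GRGS($\omega$)-GRK($\alpha$) method converges linearly along every realization for all $\omega,\alpha\in(0,2)$. The same holds for GRK($\omega$)-GRK($\alpha$) on consistent systems. For localized factors, the iteration counts are bounded in terms of the significant entries of the solution, independently of the dimensions. With exponential decay, the methods attain all algebraic best $s$-term rates.

We have not optimized the dependence of the constants in Theorem 3.4 on the condition numbers. For dense factors without decay, $L$ grows with the dimensions, and Theorem 3.1 is the relevant estimate. The sharp dependence on conditioning in the localized case remains open.
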